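# Posterior Sampling with Score-Based Diffusion Models under Unknown Low-Dimensional Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models trained on unconditional data are widely reused as priors for inverse problems. Unconditional sampling is known to adapt to unknown low-dimensional structure, whereas posterior sampling is intractable in the worst case. This paper determines when low-dimensional structure removes that obstacle in compressed sensing. Consider $m$ noisy Gaussian measurements of a signal drawn from an arbitrary bounded prior of intrinsic dimension $k$, accessible only through $\ell_2$-accurate scores. Up to logarithmic factors, we prove the following. Once $m\gg k^2$, a single suitably initialized run of the DDPM sampler produces a sample from the Bayesian posterior in total variation, without knowledge of $k$. For $k\lesssim m\lesssim k^2$, posterior sampling is possible with $\exp(\widetilde O(k^2/m))$ score evaluations, and every algorithm needs $\exp(\Omega(k^2/m))$ of them in the worst case. In contrast, the signal can be recovered from $m\asymp k$ measurements with logarithmically many evaluations. The ambient dimension enters these bounds only through logarithms.

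## 1 Introduction

Score-based diffusion models generate data by denoising Gaussian noise step by step with a learned network (Ho et al., 2020; Song et al., 2021). Li and Yan (2024) showed that the number of steps needed by the DDPM sampler is governed by the intrinsic dimension $k$ of the data, measured by metric entropy, instead of the ambient dimension $d$. This paper asks whether the same adaptivity is available when the sample must also explain a set of measurements.

### 1.1 Diffusion models as priors

In a linear inverse problem we observe
$$y=AX_0+\gamma w,\qquad X_0\sim p_{\mathsf{data}},\quad w\sim\mathcal N(0,I_m),\tag{1.1}$$
where $A\in\mathbb R^{m\times d}$ and $\gamma>0$ are known, and typically $m\ll d$. Samples from the posterior law of $X_0$ provide both a reconstruction and a description of its uncertainty. Many methods try to produce them using only the unconditional scores of $p_{\mathsf{data}}$, so that one network serves every measurement device (Kawar et al., 2022; Chung et al., 2023).

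When $A=I_d$ this is easy: $y$ is a state of the forward process, and one runs the reverse process from there. When $m\ll d$, the likelihood is flat in almost all directions, and the scores of the posterior are not available from the network.

### 1.2 Limitations of existing results

The theory of unconditional sampling is well developed. The quartic dependence on $k$ in Li and Yan (2024) has been reduced to linear (Huang et al., 2024; Potaptchik et al., 2025; Liang et al., 2025). Adaptivity holds for a range of coefficient designs (Cai et al., 2026) and at high accuracy (Chen et al., 2026), and Xun and Price (2026) proved query lower bounds.

The picture for posterior sampling is different. Jalal et al. (2021) proved that a posterior sample recovers $X_0$ from a number of Gaussian measurements proportional to the metric entropy of the prior, but gave no provably efficient way to draw that sample. Gupta et al. (2024) proved that, if one-way functions exist, no efficient method works for all priors and all $A$. They asked which properties of the data make the problem tractable.

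The positive results we know of rely on conditions that low dimensionality does not provide. These include log-concavity, at least locally (Xun et al., 2025), a spectral gap for an auxiliary Markov chain (Xu and Chi, 2024), and restrictions linking the prior to the conditioning of $A$ and the noise level (Bruna and Han, 2024). Even for the explicit spike-and-slab prior with sparsity $k$, the polynomial-time sampler of Kumar et al. (2025) uses order $k^3$ measurements. Denoising-based message passing (Metzler et al., 2016; Berthier et al., 2020) concerns point estimation, and is analyzed for Lipschitz denoisers with $m$ proportional to $d$.

### 1.3 Our contributions

We take $A$ to be Gaussian, and assume only bounded support, small metric entropy and $\ell_2$-accurate scores. Logarithmic factors are omitted in this summary.

- We construct an initial point from which the ordinary DDPM sampler, run for $T$ steps, samples the posterior with total variation error
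$$\Big(\frac{k^2}{m}\Big)^{1/4}+\sqrt{\frac kT}+\varepsilon_{\mathsf{score}}.$$
This holds at every noise level $\gamma$, and the procedure does not know $k$.
- For all $m\gtrsim k$, resampling among $\exp(\widetilde O(k^2/m))$ runs removes the first term without amplifying the other two. The initialization alone recovers $X_0$ to accuracy $\gamma\sqrt{k/m}$.
- We prove that every algorithm needs $\exp(\Omega(k^2/m))$ score evaluations on some prior, even if the scores are accurate at every point. Thus $m\asymp k^2$ is the threshold for efficient posterior sampling.

To our knowledge, these are the first efficient posterior sampling guarantees for general low-dimensional priors with $m\ll d$.

Several ingredients come from earlier work. Alternating back-projection and denoising on fresh batches is in the spirit of streaming message passing (Manoel et al., 2017), and we use the Gaussian conditioning argument of that literature (Bayati and Montanari, 2011). Hiding a bias under added noise is the Gaussian mechanism of differential privacy (Dwork and Roth, 2014). Random codebooks were used as hard instances for unconditional sampling by Xun and Price (2026).

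## 2 Problem set-up

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\lesssim$ hides universal constants.

**Score functions.** Let $q_\sigma$ be the law of $X_0+\sigma W$ with $W\sim\mathcal N(0,I_d)$, and let $s^\star_\sigma=\nabla\log q_\sigma$. We are given estimates $s_\sigma$ for all $\sigma$ above an early stopping level $\sigma_{\min}$, with error
$$\varepsilon_{\mathsf{score}}^2:=\sup_{\sigma\ge\sigma_{\min}}\sigma^2\,\mathbb E_{q_\sigma}\|s_\sigma-s_\sigma^\star\|^2 .$$
Only a finite, deterministic list of levels will be used. The learned denoiser is $D_\sigma(x)=x+\sigma^2s_\sigma(x)$. Its exact counterpart is $D^\star_\sigma(x)=\mathbb E[X_0\mid X_0+\sigma W=x]$. We abbreviate $\widetilde D_\sigma:=D_{(\sigma^2+\sigma_{\min}^2)^{1/2}}$.

**Target data distribution.** The support $\mathcal X$ of $p_{\mathsf{data}}$ lies in the centered ball of radius $R$, and we enlarge $R$ so that $R\ge\gamma$. Let $N_\varepsilon(\mathcal X)$ denote the covering number. The intrinsic dimension is any $k\geq1$ such that
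$$\log N_\varepsilon(\mathcal X)\le k\log(eR/\varepsilon)\qquad\text{for }\sigma_{\min}\le\varepsilon\le R.$$
Up to a logarithmic factor, this is the definition of Li and Yan (2024) at resolution $\sigma_{\min}$.

**Measurements and the posterior.** In (1.1), $A$ has i.i.d. $\mathcal N(0,1)$ entries, and $A,X_0,w$ are independent. Since the prior may be singular, we sample the early-stopped signal $X:=X_0+\sigma_{\min}W$. The error of an output $\widehat X$ is
$$\mathsf{Err}:=\mathbb E_{A,y}\,\mathsf{TV}\big(\mathsf{Law}(X\mid A,y),\ \mathsf{Law}(\widehat X\mid A,y)\big).$$
Equivalently, it is the total variation distance between the laws of $(A,y,X)$ and $(A,y,\widehat X)$. We fix $\delta\in(0,1/2)$, assume $\sigma_{\min}\le\delta\gamma/\sqrt{md}$, and define two logarithmic factors
$$\ell:=\Big\lceil\log\frac{emR}{\gamma\delta}\Big\rceil,\qquad L:=\log\frac{eR}{\sigma_{\min}}.$$

**The DDPM sampler.** For geometrically spaced levels $\sigma_T>\dots>\sigma_0=\sigma_{\min}$, put $a=\sigma_{t-1}^2/\sigma_t^2$ and iterate
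$$Y_{t-1}=aY_t+(1-a)D_{\sigma_t}(Y_t)+\sigma_{t-1}\sqrt{1-a}\,Z'_t,\qquad Z'_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).\tag{2.1}$$
After rescaling, this is the DDPM sampler with the coefficients $\eta_t^\star,\sigma_t^\star$ of Li and Yan (2024).

**Batch schedule.** Choose an integer $2\le h\le m/(6\ell)$, and split the rows of $(A,y)$ into batches $(A_j,y_j)$ of sizes $m_1,\dots,m_J$. The first $J_0:=3\ell$ batches have $h$ rows each. The other $m':=m-3\ell h\ge m/2$ rows form batches of sizes $h,2h,4h,\dots$, with leftover rows added to the last batch. Then
$$J\le5\ell,\qquad m_j\ge h,\qquad m_{j+1}\le6m_j,\qquad m_J\ge m/4.$$
Set $\theta_j:=2^{\max\{J_0-j,0\}}h$ and $t_j:=\gamma^2(m_j+\theta_j)$.

**The posterior sampler.** The procedure has three stages.

1. *Initialization.* Let $c_1=0$. For $j=1,\dots,J$, draw $Z_j\sim\mathcal N(0,I_d)$ and compute
$$\begin{aligned}e_j&=y_j-A_jc_j,&\kappa_j&=(t_j-\|e_j\|^2)_+^{1/2},\\ U_j&=m_jc_j+A_j^\top e_j+\kappa_jZ_j,&c_{j+1}&=\widetilde D_{\sqrt{t_j}/m_j}(U_j/m_j).\end{aligned}\tag{2.2}$$
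Then set
$$z=\frac1{m'}\sum_{j>J_0}U_j,\qquad\tau^2=\frac1{m'^2}\sum_{j>J_0}t_j .$$
2. *Denoising.* Run (2.1) from $Y_T=z$ with $\sigma_T^2=\tau^2+\sigma_{\min}^2$. Do this $N$ times independently, obtaining $\widehat X_1,\dots,\widehat X_N$.
3. *Resampling.* Return $\widehat X_i$ with probability proportional to $e^{\Psi(\widehat X_i)}\mathbf 1\{\Lambda(\widehat X_i)\le2\}$, or return $\widehat X_1$ if all weights vanish. Here
$$\Psi(x):=-\frac{\|y-Ax\|^2}{2\gamma^2}+\frac{\|z-x\|^2}{2\tau^2}.$$

The last stage does nothing when $N=1$. The test involving $\Lambda$ keeps rare faulty runs from receiving large weights. To define it, let
$$r=x-c_j,\qquad V=\gamma^2+\|r\|^2,\qquad\Sigma=I_d-rr^\top/V,$$
and put
$$\xi_j(x):=\Sigma^{-1/2}\Big(\frac{A_j^\top e_j}{\|e_j\|}-\frac{\|e_j\|}{V}r\Big),\qquad b_j(x):=A_j^\top e_j-m_jr-\|e_j\|\xi_j(x),\tag{2.3}$$
$$\Lambda(x):=\sum_{j=1}^J\Big(\frac{\langle Z_j,b_j(x)\rangle}{\kappa_j}+\frac{\|b_j(x)\|^2}{2\kappa_j^2}\Big).\tag{2.4}$$
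We set $\Lambda=\infty$ if some $\kappa_j=0$. The procedure uses $J+NT$ score evaluations and $O(Nd(m+T))$ further arithmetic operations.

## 3 Main results

In Theorems 1 and 2, $C_0$ and $C$ are sufficiently large universal constants, with $C\gg C_0$.

### 3.1 Convergence analysis

We begin with a single run. Both theorems of this subsection are proved in Section 4.

**Theorem 1.** *Suppose that $m\ge Ck^2\ell^9$. With $h=\lceil C_0\sqrt{m\ell}\,\rceil$ and $N=1$,*
$$\mathsf{Err}\lesssim\Big(\frac{k^2\ell^9}{m}\Big)^{1/4}+L\sqrt{\frac kT}+\sqrt L\,\varepsilon_{\mathsf{score}}+\delta .$$

The second and third terms are the usual discretization and score matching errors. The first is the price of conditioning. Once it is small, accuracy $\varepsilon$ takes $\widetilde O(k/\varepsilon^2)$ score evaluations, of which only $O(\ell)$ are spent on processing the measurements. The choice of $h$ does not involve $k$.

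With more runs, fewer measurements suffice.

**Theorem 2.** *Suppose that $m\ge Ck\ell^5$, and take $h=\lceil C_0\max\{\sqrt{m\ell},k\ell^4\}\rceil$.*

*(a) If $N\ge\delta^{-1}\exp(Ck^2\ell^9/m)$, then*
$$\mathsf{Err}\lesssim L\sqrt{\frac kT}+\sqrt L\,\varepsilon_{\mathsf{score}}+\delta .$$

*(b) With probability $1-O(\delta+\varepsilon_{\mathsf{score}}^2)$, the initialization satisfies $\|c_{J+1}-X_0\|\lesssim\gamma\sqrt{k\ell/m}$.*

The accuracy required of the scores in (a) does not deteriorate with $N$. Part (b) matches the measurement count of Jalal et al. (2021) up to logarithmic factors, using at most $5\ell$ network evaluations.

### 3.2 Necessity of $k^2$ measurements

Now consider any randomized algorithm that sees $(A,y)$ and all numerical parameters. It may evaluate $s_\sigma(x)$ at adaptively chosen $x\in\mathbb R^d$ and $\sigma\ge\sigma_{\min}$, and its other computation is unrestricted. The following result is proved in Appendix B.

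**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $k\ge C$ and $k\le m\le k^2/(C\log k)$, and set*
$$d=m^2,\qquad\gamma^2=8m/k-1,\qquad\sigma_{\min}=1/d.$$
*For every algorithm making at most $\exp(ck^2/m)$ score evaluations, there exist a prior supported on at most $e^k$ points of the unit sphere, and score estimates with*
$$\sup_{\sigma\ge\sigma_{\min}}\ \sup_{x\in\mathbb R^d}\ \sigma\|s_\sigma(x)-s^\star_\sigma(x)\|\le\exp(-ck^2/m),$$
*such that $\mathsf{Err}\ge1-\exp(-ck^2/m)$.*

These instances satisfy the assumptions of Section 2 with $R=\gamma$, $\delta=k^{-1/2}$ and $\ell\asymp L\asymp\log k$. Theorems 2 and 3 therefore identify the worst-case number of score evaluations as
$$\exp\big(\widetilde\Theta(k^2/m)\big)\qquad\text{for }k\log^5k\ll m\ll k^2/\log k.$$

Here is the intuition for the threshold. The matrix $A/\sqrt m$ preserves the squared length of a fixed vector up to relative error $m^{-1/2}$, and the quadratic part of the log-likelihood has size about $k$ at a typical posterior sample. Treating this part as isotropic perturbs the log-likelihood by about $k/\sqrt m$. When the perturbation is large, the posterior concentrates on an $\exp(-\Omega(k^2/m))$ fraction of the candidates, and isotropic denoising cannot single them out.

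## 4 Analysis for the posterior sampler (Proof of Theorems 1 and 2)

We show that $z$ behaves like $X$ plus Gaussian noise of variance $\tau^2$, and that it retains nearly all the information in $(A,y)$.

By scaling, assume $\gamma=1$. Put
$$K:=k\ell,\qquad\mu:=hK/m,\qquad\varepsilon_0:=\delta+\varepsilon_{\mathsf{score}}^2.$$
We may assume $\varepsilon_{\mathsf{score}}\le1$. The hypotheses of either theorem imply
$$C_0\max\{\sqrt{m\ell},\ \ell^3K\}\le h\le m/(6\ell),\qquad 1/m\le\tau^2\le4/m.\tag{4.1}$$

Replacing $y=AX_0+w$ by $y=AX+w$ changes the law of $(X_0,X,A,y)$ by at most $\mathbb E\|\sigma_{\min}AW\|\le\delta$ in total variation. It thus changes $\mathsf{Err}$ by at most $2\delta$, and **we assume $y=AX+w$ from now on**. Define three positive densities:

- $\pi$, the law of $X$ given $(A,y)$;
- $\nu_z$, the law of $X$ given $X+\tau\xi=z$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $X$;
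- $\widehat\nu_z$, the law of the output of (2.1) started from $z$.

By Bayes' rule, $f:=\pi/\nu_z$ is proportional to $e^\Psi$.

### 4.1 Step 1: concentration for Gaussian denoising

The first lemma extracts what the initialization needs from low dimensionality.

**Lemma 1.** *Let $\sigma\ge m^{-1/2}$ and $Y=X+\sigma\xi$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. With probability $1-O(e^{-3\ell})$,*
$$\|X'-X\|\lesssim\sigma\sqrt K,\qquad|\langle\xi,X'-X\rangle|\lesssim\sigma K .$$
*Moreover, $\|\widetilde D_\sigma(Y)-X\|\lesssim\sigma\sqrt K$ with probability $1-O(e^{-2\ell}+\varepsilon_{\mathsf{score}}^2/K)$.*

*Proof.* See Appendix A.1. ∎

### 4.2 Step 2: connecting the measurements to the forward process

An $\ell_2$ error bound controls the network only on inputs that are typical for $q_\sigma$. We must therefore control the full $d$-dimensional law of each $U_j$. Write $r_j,V_j,\Sigma_j,\xi_j,b_j$ for the quantities in (2.3) at $x=X$, and let $\chi_j:=\|e_j\|/\sqrt{V_j}$.

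**Lemma 2.** *Condition on $X$ and on everything before batch $j$. Then $e_j\sim\mathcal N(0,V_jI_{m_j})$. Given also $e_j$, we have $\xi_j\sim\mathcal N(0,I_d)$ and*
$$A_j^\top A_j=g_jg_j^\top+H_j^\top H_j,\qquad g_j:=\frac{A_j^\top e_j}{\|e_j\|}=\frac{\chi_j}{\sqrt{V_j}}r_j+\Sigma_j^{1/2}\xi_j,$$
*where $H_j$ has $m_j-1$ i.i.d. $\mathcal N(0,\Sigma_j)$ rows and is independent of $\xi_j$.*

*Proof.* We have $e_j=A_jr_j+w_j$. Given $e_j$, the rows of $A_j$ are independent, and row $i$ has law $\mathcal N(e_{j,i}r_j/V_j,\Sigma_j)$. Multiply $A_j$ on the left by an orthogonal matrix with first row $e_j^\top/\|e_j\|$. The first row of the product is $g_j^\top$, and the other rows form $H_j$. ∎

By (2.2) and (2.3),
$$U_j=m_jX+\|e_j\|\xi_j+\kappa_jZ_j+b_j .$$
When $\kappa_j>0$, the two middle terms add up to Gaussian noise of variance exactly $t_j$. The only defect is the bias $b_j$.

Let $\mathbb P$ be the law of $(X,A,y,U_1,\dots,U_J)$. Define an auxiliary law $\mathbb Q$ by changing only the rule for $U_j$: with a fresh $\zeta_j\sim\mathcal N(0,I_d)$,
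$$U_j=\begin{cases}m_jX+\|e_j\|\xi_j+\kappa_j\zeta_j,&\kappa_j>0,\\ m_jX+\sqrt{t_j}\,\zeta_j,&\kappa_j=0.\end{cases}$$
Under $\mathbb Q$, the vector $n_j:=(U_j-m_jX)/\sqrt{t_j}$ is standard Gaussian given $X$ and everything before batch $j$. In particular,
$$z=X+\tau\bar n,\qquad\bar n\sim\mathcal N(0,I_d)\text{ independent of }X\text{ and of the first }J_0\text{ batches}.\tag{4.2}$$
Under both laws we also draw $X'\sim\nu_z$ using fresh randomness.

For a large universal constant $C_1\ll C_0$, set $\rho_j^2:=\theta_j/(90C_1^2\ell^3m_j)$ and define
$$\mathcal G_j:=\Big\{\|r_j\|\le\rho_j,\ \ |\chi_j^2-m_j|\le C_1\sqrt{m_j\ell},\ \ |\langle\xi_j,r_j\rangle|\le C_1\sqrt\ell\,\|r_j\|\Big\},\qquad\mathcal G:=\bigcap_j\mathcal G_j .$$

**Lemma 3.** *We have $\mathbb Q(\mathcal G^{\mathrm c})\lesssim\varepsilon_0$. On $\mathcal G_j$,*
$$\theta_j/2\le\kappa_j^2\le3\theta_j/2,\qquad\|b_j\|^2\le\kappa_j^2/(5\ell^2).\tag{4.3}$$
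*Furthermore, for every random variable $F\ge0$,*
$$\mathbb E_{\mathbb P}\big[F\,\mathbf 1\{\Lambda(X)\le2\}\big]\le e^2\,\mathbb E_{\mathbb Q}F,\qquad\text{and}\qquad\mathbb P(\Lambda(X)>2)\lesssim\varepsilon_0.\tag{4.4}$$

*Proof.* See Appendix A.2. ∎

### 4.3 Step 3: comparing the densities $\pi$ and $\nu_z$

A uniform restricted isometry bound would control the variation of $\Psi$ only at the scale $k\sqrt{k/m}$, which leads to $m\gg k^3$. The next lemma does better because $X'$ depends on the measurements only through the single vector $z$.

**Lemma 4.** *There is a deterministic $B\lesssim\ell(\mu+\sqrt{\ell\mu})$ such that*
$$\mathbb Q\big(|\Psi(X')-\Psi(X)|>B\big)\lesssim\varepsilon_0 .$$

*Proof.* See Appendix A.3. ∎

By (4.4), the same probability bound holds under $\mathbb P$.

### 4.4 Step 4: bounding the error of the DDPM sampler

We need a version of the known linear-in-$k$ guarantee (Huang et al., 2024) that is conditional on the starting point.

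**Lemma 5.** *We have $\varepsilon_1:=\mathbb E_{\mathbb Q}\mathsf{TV}(\nu_z,\widehat\nu_z)\lesssim L\sqrt{k/T}+\sqrt L\,\varepsilon_{\mathsf{score}}$.*

*Proof.* See Appendix A.4. ∎

### 4.5 Step 5: putting everything together

Let $\mathcal T=(A,y,U_1,\dots,U_J)$. The initialization uses only $(A,y)$ and independent randomness. Hence, under $\mathbb P$ and given $\mathcal T$, the pair $(X,X')$ has law $\pi\otimes\nu_z$. By convexity of total variation, it suffices to bound the expected error of the output law given $\mathcal T$.

**Proof of Theorem 1.** Since $\int f\,\mathrm d\nu_z=1$, Jensen's inequality and symmetry give
$$\mathsf{TV}(\pi,\nu_z)\le\iint\big(f(x)-f(x')\big)_+\,\mathrm d\nu_z(x)\,\mathrm d\nu_z(x')=\mathbb E_{\mathbb P}\Big[\big(1-e^{\Psi(X')-\Psi(X)}\big)_+\,\Big|\,\mathcal T\Big].$$
Lemma 4 and (4.4) then yield
$$\mathbb E_{\mathbb P}\mathsf{TV}(\pi,\nu_z)\le B+O(\varepsilon_0),\qquad\mathbb E_{\mathbb P}\mathsf{TV}(\nu_z,\widehat\nu_z)\lesssim\varepsilon_1+\varepsilon_0 .$$
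For the chosen $h$ we have $\ell^3\mu\lesssim(k^2\ell^9/m)^{1/2}\le1$, so $B\lesssim(k^2\ell^9/m)^{1/4}$. The triangle inequality and Lemma 5 complete the proof. ∎

**Proof of Theorem 2.** Now $\ell^3\mu\lesssim1+k^2\ell^9/m$, so $B\lesssim1+k^2\ell^9/m$ and $e^B/N\lesssim\delta$. Condition on $\mathcal T$ and define
$$\bar f=f\,\mathbf 1\{\Lambda\le2\},\qquad f^\circ=\bar f\,\mathbf 1\{f\le2e^B\},\qquad\Gamma=\int\bar f\,|\widehat\nu_z-\nu_z|.$$
The resampling weights are proportional to $\bar f$, and $\int\bar f\,\mathrm d\widehat\nu_z\le1+\Gamma$. By Jensen's inequality, wherever $f^\circ(x)>0$ the output density is at least
$$\widehat\nu_z(x)\,\mathbb E\,\frac{N\bar f(x)}{\bar f(x)+\sum_{i=2}^N\bar f(\widehat X_i)}\ \ge\ \frac{f^\circ(x)\widehat\nu_z(x)}{1+\Gamma+2e^B/N}.$$
Also $\int|\pi-f^\circ\widehat\nu_z|\le\Gamma+\pi(f^\circ\ne f)$. The output law is therefore within total variation distance
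$$2\Gamma+2e^B/N+\pi(\Lambda>2)+\pi(f>2e^B)\tag{4.5}$$
of $\pi$. We bound the expectation of each random term.

- By (4.4) and (4.2),
$$\mathbb E_{\mathbb P}\Gamma=\mathbb E_{\mathbb P}\Big[\mathbf 1\{\Lambda(X)\le2\}\Big|\frac{\widehat\nu_z(X)}{\nu_z(X)}-1\Big|\Big]\le e^2\,\mathbb E_{\mathbb Q}\Big|\frac{\widehat\nu_z(X)}{\nu_z(X)}-1\Big|=2e^2\varepsilon_1 .$$
- By (4.4), $\mathbb E_{\mathbb P}\,\pi(\Lambda>2)=\mathbb P(\Lambda(X)>2)\lesssim\varepsilon_0$.
- We have $1/f(x)=\int e^{\Psi(x')-\Psi(x)}\mathrm d\nu_z(x')$. Thus $f(x)>2e^B$ forces $\nu_z(\Psi<\Psi(x)-B)>1/2$. Markov's inequality and Lemma 4 give $\mathbb E_{\mathbb P}\,\pi(f>2e^B)\lesssim\varepsilon_0$.

Substituting into (4.5) proves (a).

For (b), under $\mathbb Q$ the vector $U_J/m_J$ equals $X$ plus independent Gaussian noise of level $\sqrt{t_J}/m_J\asymp m^{-1/2}$. Lemma 1 bounds $\|c_{J+1}-X\|$, and (4.4) transfers the bound to $\mathbb P$. Finally, $\|X-X_0\|\lesssim\sqrt{\ell/m}$ with probability at least $1-\delta$. ∎

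## 5 Discussion

For Gaussian compressed sensing, small metric entropy is enough to make a diffusion prior usable for Bayesian inference. Up to logarithmic factors, $k$ measurements suffice for efficient recovery, while efficient posterior sampling is possible for all priors exactly when there are $k^2$.

Several questions remain. Our upper bounds use Gaussianity of $A$ to keep the network on its training distribution, and do not cover subsampled Fourier or pixel measurements. The lower bound allows pointwise score errors of size $\exp(-ck^2/m)$, so it does not address infinite-precision scores. We have not optimized the logarithmic factors. Finally, it would be useful to know which additional geometric assumptions bring the sampling threshold down to $k$.

## A Proof of auxiliary lemmas

The Gaussian concentration bounds of Lemma 6 are used without further mention.

### A.1 Proof of Lemma 1

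Let $p$ be the density of $X$, let $\varphi$ be the $\mathcal N(0,\sigma^2I_d)$ density, and define
$$\iota(x,u):=\log\frac{\varphi(u-x)}{(p*\varphi)(u)}.$$
We first show that $|\iota(X,Y)|\le C_2K$ with probability $1-O(e^{-3\ell})$, for a universal $C_2$. The lower tail follows from $\mathbb Ee^{-\iota(X,Y)}=1$ and $K\ge\ell$.

For the upper tail, note that $\mathcal X$ has an $m^{-1/2}$-net of size at most $e^K$, and that $\sigma_{\min}\sqrt d\le m^{-1/2}$. Balls of radius $r_0\lesssim\sqrt{\ell/m}$ around the net points therefore contain $X$ with probability at least $1-e^{-3\ell}$. Make these balls into disjoint cells. The cells of probability less than $e^{-K-3\ell}$ have total probability at most $e^{-3\ell}$.

If $x$ lies in any other cell $\mathcal B$, restrict the convolution to $\mathcal B$ and apply Jensen's inequality to get
$$\iota(x,x+\sigma\xi)\le K+3\ell+\frac{2r_0^2}{\sigma^2}-\frac{\langle\xi,\ \mathbb E[X\mid X\in\mathcal B]-x\rangle}{\sigma}.$$
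The last term is centered Gaussian with variance $O(\ell)$, which proves the claim. The claim also holds for $(X',Y)$, which has the same law as $(X,Y)$.

The density of $(X,X',Y)$ at $(x,x',u)$ is
$$p(x)p(x')\sqrt{\varphi(u-x)\varphi(u-x')}\;e^{(\iota(x,u)+\iota(x',u))/2}.$$
The square root integrates over $u$ to $\exp(-\|x-x'\|^2/(8\sigma^2))$. Hence $\|X'-X\|^2\le8\sigma^2(C_2K+3\ell)$ with probability $1-O(e^{-3\ell})$. The bound on the inner product follows from
$$\iota(X',Y)-\iota(X,Y)=\frac{\langle\xi,X'-X\rangle}{\sigma}-\frac{\|X'-X\|^2}{2\sigma^2}.$$

For the last assertion, extend $X'$ to a conditionally independent copy $(X_0',X')$ of $(X_0,X)$. Outside an event $\mathcal E$ of probability $O(e^{-3\ell})$, both $\|X-X_0\|$ and $\|X_0'-X_0\|$ are $O(\sigma\sqrt K)$. Thus
$$\|X_0-\mathbb E[X_0\mid Y]\|\le O(\sigma\sqrt K)+2R\,\Pr(\mathcal E\mid X_0,Y).$$
By Markov's inequality, the last term is at most $2Re^{-\ell}\le2\sigma$ with probability $1-O(e^{-2\ell})$. Since $\sigma_{\min}\le\sigma$, Markov's inequality also gives
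$$\Pr\big(\|\widetilde D_\sigma(Y)-\mathbb E[X_0\mid Y]\|>\sigma\sqrt{2K}\big)\le\varepsilon_{\mathsf{score}}^2/K .$$
The triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 3

**Probability of $\mathcal G$.** By Lemma 2, the last two conditions in $\mathcal G_j$ fail with probability $O(e^{-2\ell})$. Since $\theta_1=2^{3\ell-1}h\ge mR^2h$ and $m\ge C_0\ell^4$, we have $\|r_1\|=\|X\|\le\rho_1$ with probability $1-O(e^{-2\ell})$.

Under $\mathbb Q$, Lemma 1 applies to $U_j/m_j$. With probability $1-O(e^{-2\ell}+\varepsilon_{\mathsf{score}}^2/K)$,
$$\|r_{j+1}\|^2\lesssim\frac{Kt_j}{m_j^2}\le\frac{2K\theta_j}{hm_j}\le\frac{24K\theta_{j+1}}{hm_{j+1}}.$$
Here we used $t_j/m_j\le2\theta_j/h$, $\theta_j\le2\theta_{j+1}$ and $m_{j+1}\le6m_j$. As $h\ge C_0\ell^3K$, this gives $\|r_{j+1}\|\le\rho_{j+1}$. A union bound over $J\le5\ell\le5K$ batches shows that $\mathbb Q(\mathcal G^{\mathrm c})\lesssim\varepsilon_0$.

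**Proof of (4.3).** On $\mathcal G_j$ we have $\chi_j^2\le2m_j$. Since $\|e_j\|^2=(1+\|r_j\|^2)\chi_j^2$, (4.1) gives
$$\big|\|e_j\|^2-m_j\big|\le C_1\sqrt{m\ell}+2m_j\rho_j^2\le\theta_j/2 .$$
This is the bound on $\kappa_j$. Next,
$$b_j=(\chi_j^2-m_j)r_j+\|e_j\|(\Sigma_j^{1/2}-I_d)\xi_j .$$
The matrix $I_d-\Sigma_j^{1/2}$ is $1-V_j^{-1/2}$ times the projection onto $r_j$, and $\sqrt{V_j}-1\le\|r_j\|$. Hence $\|b_j\|\le3C_1\sqrt{m_j\ell}\,\rho_j$. It follows that $\|b_j\|^2\le\theta_j/(10\ell^2)\le\kappa_j^2/(5\ell^2)$.

**Proof of (4.4).** Suppose $\kappa_j>0$, and condition on $X$, the past and $(A_j,y_j)$. The laws of $U_j$ under $\mathbb P$ and $\mathbb Q$ are Gaussian with covariance $\kappa_j^2I_d$, and their means differ by $b_j$. Their log density ratio is the $j$-th term of (2.4), where $Z_j$ is read as a function of $U_j$ through (2.2). Thus $\mathrm d\mathbb P/\mathrm d\mathbb Q=e^{\Lambda(X)}$ on the event that all $\kappa_j$ are positive. This proves the first inequality.

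Let $\Lambda^\circ$ be the sum of the terms of $\Lambda(X)$ strictly before the first index $j$ at which $\mathcal G_j$ fails. The event $\mathcal G_j$ is determined before $Z_j$ is drawn. By (4.3) and the Gaussian moment generating function,
$$\mathbb E_{\mathbb P}e^{\ell\Lambda^\circ}\le\exp\Big(J\cdot\frac{\ell^2+\ell}{10\ell^2}\Big)\le e^\ell,\qquad\text{so}\qquad\mathbb P(\Lambda^\circ>2)\le e^{-\ell}.$$
On the event that the first failure occurs at $j$, the density ratio of the variables drawn before $U_j$ is $e^{\Lambda^\circ}$. Summing over $j$ gives $\mathbb P(\mathcal G^{\mathrm c},\Lambda^\circ\le2)\le e^2\mathbb Q(\mathcal G^{\mathrm c})$. Since $\Lambda(X)=\Lambda^\circ$ on $\mathcal G$,
$$\mathbb P(\Lambda(X)>2)\le e^{-\ell}+e^2\mathbb Q(\mathcal G^{\mathrm c})\lesssim\varepsilon_0.\qquad∎$$

### A.3 Proof of Lemma 4

We work under $\mathbb Q$ on the event $\mathcal G$. Below we discard $O(\ell)$ further events, each of probability $O(e^{-2\ell})$, so the total failure probability is $O(\varepsilon_0)$.

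Let $v=X'-X$. By (4.2) and Lemma 1,
$$\|v\|\lesssim\sqrt{K/m},\qquad|\langle\bar n,v\rangle|\lesssim K/\sqrt m.\tag{A.1}$$
Expanding the squares gives
$$\Psi(X')-\Psi(X)=\sum_{j=1}^J\Big(\langle w_j,A_jv\rangle-\frac{\|A_jv\|^2}2\Big)+\frac1{\tau^2}\Big(\frac{\|v\|^2}2-\langle z-X,v\rangle\Big).\tag{A.2}$$

**Step 1: two reductions.** By (4.2), $v$ is independent of $(A_j,w_j)_{j\le J_0}$. These batches have $3\ell h$ rows in total, so they contribute
$$O\big(\ell\sqrt h\,\|v\|+\ell h\|v\|^2\big)=O(\ell\sqrt\mu+\ell\mu)$$
to (A.2).

The last term of (A.2) is $O(K)$ by (A.1), and $m'\tau^2=1+O(\ell h/m)$. Replacing its factor $1/\tau^2$ by $m'$ therefore costs $O(\ell\mu)$.

For $j>J_0$, let $\Delta_j:=A_j^\top A_j-m_jI_d$. We have
$$A_j^\top w_j=\|e_j\|\xi_j+b_j-\Delta_jr_j,\qquad m'(z-X)=\sum_{j>J_0}\big(\|e_j\|\xi_j+\kappa_j\zeta_j\big).$$
After the two reductions, what remains of (A.2) is exactly
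$$\sum_{j>J_0}\Big(\langle b_j,v\rangle-\kappa_j\langle\zeta_j,v\rangle-u_j^\top\Delta_jv\Big),\qquad u_j:=r_j+v/2.\tag{A.3}$$
It suffices to show that each summand is $O(\mu+\sqrt{\ell\mu})$.

**Step 2: correlations between $v$ and one batch.** Fix $j>J_0$, so that $\theta_j=h$ and $t_j\asymp m_j$. Define
$$\beta_j:=\frac{K\sqrt{m_j}}m+\sqrt{\frac{\ell K}m}.$$
From $\ell\le K\le h\le m_j\le m$ and (A.1),
$$\frac h{\sqrt{m_j}}\,\beta_j\le\mu+\sqrt{\ell\mu},\qquad\sqrt\ell\,\|v\|\lesssim\beta_j\lesssim\frac h{\sqrt{m_j}}.\tag{A.4}$$

Let $t=\sum_{i>J_0}t_i$. The Gaussian vector $n_j-\sqrt{t_j/t}\,\bar n$ has covariance at most $I_d$ and is independent of $(X,z,X')$. By (A.1), $|\langle n_j,v\rangle|\lesssim\beta_j$.

Next rotate the pair $(\xi_j,\zeta_j)$ by setting $n_j':=(\kappa_j\xi_j-\|e_j\|\zeta_j)/\sqrt{t_j}$. Then
$$\xi_j=\frac{\|e_j\|n_j+\kappa_jn_j'}{\sqrt{t_j}},\qquad\zeta_j=\frac{\kappa_jn_j-\|e_j\|n_j'}{\sqrt{t_j}}.$$
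Later batches and $X'$ depend on batch $j$ only through $U_j$. Consequently, given
$$\mathcal F:=\sigma\big(X,X',(e_i,U_i)_{i\le J}\big),$$
and whenever $\kappa_j>0$, the vector $n_j'$ is standard Gaussian and $H_j$ still has i.i.d. $\mathcal N(0,\Sigma_j)$ rows. The vectors $v$ and $u_j$ are $\mathcal F$-measurable. Hence
$$|\langle n_j',v\rangle|\lesssim\sqrt\ell\,\|v\|,\qquad\big|u_j^\top(H_j^\top H_j-m_j\Sigma_j)v\big|\lesssim\sqrt{m_j\ell}\,\|u_j\|\|v\|.\tag{A.5}$$
In particular, $|\langle\xi_j,v\rangle|\lesssim\beta_j$. Using (4.3) and (A.4), the first two terms in (A.3) satisfy
$$|\langle b_j,v\rangle|+\kappa_j|\langle\zeta_j,v\rangle|\lesssim\frac h{\sqrt{m_j}}\beta_j+\sqrt{h\ell}\,\|v\|\lesssim\mu+\sqrt{\ell\mu}.$$

**Step 3: the quadratic term.** Write $\widetilde\xi_j=\Sigma_j^{1/2}\xi_j$. Lemma 2 gives
$$\Delta_j=\frac{\chi_j^2-m_j}{V_j}r_jr_j^\top+(H_j^\top H_j-m_j\Sigma_j)+\frac{\chi_j}{\sqrt{V_j}}\big(r_j\widetilde\xi_j^\top+\widetilde\xi_jr_j^\top\big)+\widetilde\xi_j\widetilde\xi_j^\top .$$
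By (4.1) and (A.1), $\|v\|\lesssim\rho_j$, so $\|u_j\|\lesssim\rho_j$. Also $\ell m_j\rho_j^2\le h$. On $\mathcal G_j$ we have $\|\widetilde\xi_j-\xi_j\|\lesssim\sqrt\ell$, and therefore
$$|\langle\widetilde\xi_j,v\rangle|\lesssim\beta_j,\qquad|\langle\widetilde\xi_j,u_j\rangle|\lesssim\sqrt\ell\,\rho_j+\beta_j\lesssim h/\sqrt{m_j}.$$
The four parts of $\Delta_j$ contribute to $u_j^\top\Delta_jv$ as follows.

- By the definition of $\mathcal G_j$ and (A.5), the first two contribute $O(\sqrt{m_j\ell}\,\rho_j\|v\|)=O(\sqrt\mu)$.
- The third contributes at most a constant times
$$\sqrt{m_j}\Big(\rho_j^2\beta_j+(\sqrt\ell\,\rho_j+\beta_j)\rho_j\|v\|\Big)\lesssim\sqrt{m_j}\,\rho_j^2\beta_j\le\frac h{\sqrt{m_j}}\beta_j .$$
- The fourth contributes $O(h\beta_j/\sqrt{m_j})$.

By (A.4), each summand in (A.3) is $O(\mu+\sqrt{\ell\mu})$. There are at most $2\ell$ summands. ∎

### A.4 Proof of Lemma 5

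We use the I-MMSE identity, which is a standard tool in this setting. The claim is trivial if $T<L$, so assume $T\ge L$.

Let $\bar X_0=X,\bar X_1,\dots,\bar X_T$ be the forward chain at levels $\sigma_0,\dots,\sigma_T$. By (4.2), $(\bar X_0,\bar X_T)$ has the $\mathbb Q$-law of $(X,z)$. Put $\lambda_t=\sigma_t^{-2}$ and write $\lambda_{t-1}=(1+u)\lambda_t$. Since $\log(\sigma_T/\sigma_0)\le L$, we have $u\lesssim L/T$.

Let $I(\lambda)$ and $\mathsf M(\lambda)$ be the mutual information and the minimum mean squared error for estimating $X_0$ from $X_0+\lambda^{-1/2}W$. The function $\mathsf M$ is nonincreasing, and $I'=\mathsf M/2$ (Guo et al., 2005).

The law of $\bar X_{t-1}$ given $(\bar X_t,X_0)$ is (2.1) with $X_0$ in place of the denoiser. The expected KL divergence from the true reverse kernel to the kernel (2.1) therefore equals
$$\frac{u\lambda_t}2\,\mathbb E\|X_0-D_{\sigma_t}(\bar X_t)\|^2-\big(I(\lambda_{t-1})-I(\lambda_t)\big)\le\frac{u\lambda_t}2\big(\mathsf M(\lambda_t)-\mathsf M(\lambda_{t-1})\big)+\frac u2\varepsilon_{\mathsf{score}}^2 .$$
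Summation by parts and monotonicity give
$$\sum_{t=1}^T\lambda_t\big(\mathsf M(\lambda_t)-\mathsf M(\lambda_{t-1})\big)\le\int_0^{\lambda_0}\mathsf M(\lambda)\,\mathrm d\lambda=2I(\lambda_0).$$
Conditioning on the nearest point of a $\sigma_{\min}$-net shows that $I(\lambda_0)\le kL+1/2$. The chain rule and data processing now give
$$\mathbb E_{\mathbb Q}\mathsf{KL}(\nu_z\,\|\,\widehat\nu_z)\lesssim kL^2/T+L\varepsilon_{\mathsf{score}}^2 .$$
Pinsker's and Jensen's inequalities finish the proof. ∎

## B Proof of Theorem 3

We construct a random instance and bound the error on average over it. Let
$$b:=k^2/m,\qquad\eta:=\frac1{1+\gamma^2}=\frac k{8m},\qquad M:=\lfloor e^k\rfloor.$$
Then $C\log k\le b\le k$, $m\eta^2=b/64$ and $d\le k^4$.

Let $\mathsf u$ be the uniform law on the unit sphere of $\mathbb R^d$. The prior is uniform on a codebook $\mathcal C=\{x_1,\dots,x_M\}$ drawn i.i.d. from $\mathsf u$. Its denoiser is $D_\sigma^\star(x)=F_{\mathcal C}(x/\sigma^2)$, where
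$$F_{\mathcal C}(\vartheta):=\frac{\sum_{x\in\mathcal C}x\,e^{\langle\vartheta,x\rangle}}{\sum_{x\in\mathcal C}e^{\langle\vartheta,x\rangle}}.$$
This map is $1$-Lipschitz, because its Jacobian is the covariance matrix of a unit vector.

Fix $\epsilon>0$, to be chosen later. Let $[\vartheta]$ denote rounding to the lattice $(\epsilon/\sqrt d)\mathbb Z^d$. Attach to each lattice point an independent vector $\omega_{[\vartheta]}$, uniform on $[-\epsilon/\sqrt d,\epsilon/\sqrt d]^d$, and define
$$D_\sigma(x):=F_{\mathcal C}([x/\sigma^2])+\omega_{[x/\sigma^2]} .$$
Then $\sigma\|s_\sigma(x)-s^\star_\sigma(x)\|\le2d\epsilon$ for all $x$ and all $\sigma\ge\sigma_{\min}$. We may assume that the algorithm queries lattice points directly and never repeats one.

**Step 1: the posterior lives on rare codewords.** Let $\Pi$ be the orthogonal projection onto the $(m-1)$-dimensional space $\{A^\top a:a\perp y\}$. Define
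$$\mathcal S:=\{x:\ \|x\|=1,\ \|\Pi x\|^2\le(1-\eta/2)m/d\},$$
and call the codewords in $\mathcal S$ *rare*.

As in the proof of Lemma 2, rotate $y$ onto the first coordinate, and let $H$ consist of the other rows of the rotated matrix $A$. Its row space is the range of $\Pi$, and $HX_0$ has i.i.d. $\mathcal N(0,1-\eta)$ entries. By Lemma 6, with probability $1-e^{-\Omega(b)}$,
$$\|HX_0\|^2\le(1-\eta)(1+\eta/4)m,\qquad s_{\min}(H)\ge s_{\min}(A)\ge\sqrt d\,(1-2/\sqrt m),$$
where $s_{\min}$ is the least singular value. Since $\eta\sqrt m=\sqrt b/8$ is large, these inequalities imply $X_0\in\mathcal S$.

Let $\mathcal E$ be the set of points within distance $1/4$ of a rare codeword. As $\|X-X_0\|=\|W\|/d$,
$$\Pr(X\in\mathcal E)\ge1-e^{-\Omega(b)}.\tag{B.1}$$

**Step 2: the measurements are nearly independent of the codebook.** Take as reference the law under which $\mathcal C$, $A$ and $y\sim\mathcal N(0,\eta^{-1}I_m)$ are independent. Let $\mathcal L(x)$ be the density ratio of $\mathcal N(Ax,\gamma^2I_m)$ to $\mathcal N(0,\eta^{-1}I_m)$ at $y$.

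The true law of $(\mathcal C,(A,y))$ has density $M^{-1}\sum_i\mathcal L(x_i)$. The product of its two marginals has density $\int\mathcal L\,\mathrm d\mathsf u$. For a unit vector $x$, a Gaussian integral under the reference law gives
$$\mathbb E\mathcal L(x)^2=(1-\eta)^{-m}\le e^{k/4}.$$
By Cauchy–Schwarz, the two laws are within $(e^{k/4}/M)^{1/2}\le e^{-k/4}$ in total variation.

When bounding $\Pr(\widehat X\in\mathcal E)$, we may thus take $\mathcal C$ independent of $(A,y)$, at a cost of $e^{-k/4}$. We do so and condition on $(A,y)$, which fixes $\mathcal S$.

**Step 3: no spherical cap favors rare points.** Fix a unit vector $a$, and write $x\sim\mathsf u$ as $x=ta+\sqrt{1-t^2}\,x^\perp$. Choose an $(m-2)$-dimensional subspace $E$ of the range of $\Pi$ orthogonal to $a$, with projection $\Pi_E$. If $t^2\le\eta/8$ and $x\in\mathcal S$, then
$$\|\Pi_Ex^\perp\|^2\le\frac{(1-\eta/2)m}{(1-\eta/8)d}\le\Big(1-\frac\eta4\Big)\frac{m-2}{d-1}.$$
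Given $t$, this has probability at most $\exp(-(m-2)\eta^2/64)$ by Lemma 7. The same lemma gives $\Pr(t^2>\eta/8)\le2e^{-mk/128}$. Hence there is a universal $c_1\in(0,1)$ such that, with $p_0:=e^{-c_1b}$,
$$\mathsf u(\mathcal H\cap\mathcal S)\le p_0\,\mathsf u(\mathcal H)\quad\text{for every cap }\mathcal H\text{ with }\mathsf u(\mathcal H)\ge1/M.\tag{B.2}$$

Let $\mathcal C^\circ:=\mathcal C\setminus\mathcal S$. The sets $\mathcal H\setminus\mathcal S$ form a class of VC dimension at most $d+1$. By (B.2) and Lemma 8, for some $n_0\asymp dk$ the following event $\mathcal V$ has probability at least $1-e^{-k}$:
$$|\mathcal C^\circ\cap\mathcal H|\ge M\mathsf u(\mathcal H)/4\quad\text{for every cap }\mathcal H\text{ with }M\mathsf u(\mathcal H)\ge n_0.\tag{B.3}$$

**Step 4: deleting the rare codewords goes unnoticed.** Consider a comparison run in which the answers use $F_{\mathcal C^\circ}$ in place of $F_{\mathcal C}$, with $F_\emptyset:=0$. Given $\mathcal C^\circ$, the rare codewords are i.i.d. from $\mathsf u(\cdot\mid\mathcal S)$ and independent of this run. The conditional expected number of them in a set $\mathcal D$ is $\Xi M\mathsf u(\mathcal D\cap\mathcal S)$, where
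$$\Xi:=\frac{M-|\mathcal C^\circ|}{M\mathsf u(\mathcal S)},\qquad\mathbb E\,\Xi=1.$$

Let $\vartheta$ be a query of the comparison run. Let $\varrho$ be the share of $\sum_{x\in\mathcal C}e^{\langle\vartheta,x\rangle}$ that comes from rare codewords. Then $\|F_{\mathcal C}(\vartheta)-F_{\mathcal C^\circ}(\vartheta)\|\le2\varrho$. Because $\omega_\vartheta$ is fresh, the two possible answers differ in total variation by at most $\min\{1,d\varrho/\epsilon\}$.

For $\vartheta\ne0$, choose $t_*$ so that the cap $\mathcal H_*=\{\langle\vartheta,x\rangle\ge t_*\}$ has measure $n_0/M$, and let
$$g(x):=\exp(\min\{\langle\vartheta,x\rangle,t_*\}).$$
For $\vartheta=0$, take $g=1$ and $\mathcal H_*=\emptyset$. Every nonempty superlevel set of $g$ is a cap of measure at least $n_0/M$. Integrating (B.2) and (B.3) over the levels gives, on $\mathcal V$,
$$\int_{\mathcal S}g\,\mathrm d\mathsf u\le p_0\int g\,\mathrm d\mathsf u,\qquad\sum_{x\in\mathcal C^\circ}g(x)\ge\frac M4\int g\,\mathrm d\mathsf u .$$

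Condition on $\mathcal C^\circ$ and $\vartheta$. The cap $\mathcal H_*$ contains a rare codeword with probability at most $\Xi p_0n_0$. If it contains none, then
$$\varrho\le\frac{\sum_{x\in\mathcal C\cap\mathcal S}g(x)}{\sum_{x\in\mathcal C^\circ}g(x)},$$
and on $\mathcal V$ the right side has conditional expectation at most $4\Xi p_0$. Summing over the queries, an algorithm making at most $n_{\mathsf q}$ of them can be coupled to its comparison run so that the outputs differ with probability at most
$$e^{-k}+n_{\mathsf q}\,p_0\,(n_0+4d/\epsilon).\tag{B.4}$$

**Step 5: conclusion.** A ball of radius $1/4$ has $\mathsf u$-measure at most $2e^{-d/4}$ by Lemma 7. The output of the comparison run therefore lies in $\mathcal E$ with probability at most $2Me^{-d/4}$.

Take $\epsilon=p_0^{1/3}$ and $n_{\mathsf q}\le p_0^{-1/6}$. Since $b\ge C\log k$ and $d\le k^4$, both (B.4) and the score error $2d\epsilon$ are $e^{-\Omega(b)}$. Together with Step 2, this gives $\Pr(\widehat X\in\mathcal E)\le e^{-\Omega(b)}$.

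Comparing with (B.1), the average of $\mathsf{Err}$ over $(\mathcal C,\omega)$ is at least $1-e^{-\Omega(b)}$. Some realization attains this bound. ∎

## C Technical lemmas

We record the standard facts used above.

**Lemma 6** (see Vershynin, 2018). *Let $s\ge0$.*

1. *If $W\sim\mathcal N(0,I_d)$, then $\Pr(\|W\|>\sqrt d+s)\le e^{-s^2/2}$.*
2. *If $(G_i,G_i')_{i\le n}$ are i.i.d. centered jointly Gaussian pairs with variances at most $1$, then for a universal $c>0$,*
$$\Pr\Big(\Big|\sum_i(G_iG_i'-\mathbb EG_iG_i')\Big|>s\Big)\le2e^{-c\min\{s^2/n,\,s\}}.$$
3. *If $A\in\mathbb R^{m\times d}$ is standard Gaussian and $m\le d$, then $\Pr(s_{\min}(A)<\sqrt d-\sqrt m-s)\le e^{-s^2/2}$.*

**Lemma 7** (Ball, 1997; Dasgupta and Gupta, 2003). *Let $x$ be uniform on the unit sphere of $\mathbb R^n$, and let $E$ be a fixed subspace of dimension $r$. For $s\in(0,1)$,*
$$\Pr(|x_1|>s)\le2e^{-ns^2/2},\qquad\Pr\big(\|\Pi_Ex\|^2\le(1-s)r/n\big)\le e^{-rs^2/4}.$$

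**Lemma 8** (relative deviation bound; see Boucheron et al., 2005). *There is a universal $C$ with the following property. Draw $M\ge2$ i.i.d. points from $\mathsf u$, and fix a class of sets of VC dimension $D\ge1$. With probability at least $1-e^{-s}$, every set $\mathcal D$ in the class with $M\mathsf u(\mathcal D)\ge C(D\log M+s)$ contains at least $M\mathsf u(\mathcal D)/2$ of the points.*
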